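# Sharp iteration bounds for short-step and order-preserving interior-point methods from an uncentered start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what an uncentered starting point costs a feasible interior-point method for horizontal linear complementarity problems over a symmetric cone of rank $r$. Let the strictly feasible start have complementarity products $\lambda_1,\dots,\lambda_r$ with sum $G$, let $\nu(t)$ count the products below $t$, and put
$$\mathcal C=\sqrt r\,\log\frac G\varepsilon+\int_0^{G/r}\sqrt{\nu(t)}\,\frac{dt}{t}.$$
For $\varepsilon\le G/4$, a full Nesterov–Todd step algorithm reduces the gap of a Cartesian $P_*(\kappa)$ problem to $\varepsilon$ in at most $13(1+4\kappa)\mathcal C$ iterations. For every cone and every $\lambda$, some monotone problem forces every short-step method to take $\mathcal C/6$ iterations. On a second-order cone problem, straight steps of arbitrary length obey a lower bound of the same order if they approximately preserve the order of the products. That bound assumes $\varepsilon\le G/96$ and omits the cost of raising the two smallest products. We also show that the square root of the weight ratio cannot be removed from the complexity of following a fixed weighted path in a two-sided neighborhood. Finally, for recentering at a level comparable to or above the largest product, our algorithm is within a factor $O((1+\kappa)\sqrt{\log 2r})$ of the best short-step method on every instance.

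*2010 Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Linear complementarity problems, symmetric cones, weighted paths, target following, lower bounds.

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal V$ of rank $r$. Let $\mathcal F\subset\mathcal V\times\mathcal V$ be an affine space of dimension $\dim\mathcal V$. The horizontal symmetric cone linear complementarity problem asks for
$$(x,s)\in\mathcal F\cap(\mathcal K\times\mathcal K),\qquad\langle x,s\rangle=0.\tag{1}$$
It includes the standard form $s=\mathcal Ax+q$ and primal-dual pairs of conic linear programs.

Feasible interior-point methods are usually analyzed from a point near the central path. A given strictly feasible point can have very unequal *products* $\lambda_1,\dots,\lambda_r$, the eigenvalues of $P(x^{1/2})s$. Write $\lambda_{(1)}\le\dots\le\lambda_{(r)}$ for their sorted values, $G$ for their sum, and $\delta_c=\lambda_{(r)}/\lambda_{(1)}$.

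One response is to follow the weighted path through the given point, on which the products keep their ratios. Darvay [6] analyzed such a method for linear optimization. Mansouri, Pirhaji and Zangiabadi [17] considered Cartesian $P_*(\kappa)$ problems over symmetric cones. Their Theorem 5.11 states the bound $O((1+4\kappa)\sqrt{r\delta_c}\log(G/\varepsilon))$, while their abstract states it without $\delta_c$.

Another response is to change the weights. The target-following methods of Mizuno [18] and of Jansen, Roos, Terlaky and Vial [12] can center first, at an additional cost of $O(\sqrt r\log\delta_c)$. Sturm and Zhang [22] studied eigenvalue targets in semidefinite optimization. Chua [5] developed target following and centering for symmetric cone programming. Potential reduction [14] has additional cost $O(\sum_i\log(G/r\lambda_i))$.

Known lower bounds mostly concern the central path. Nesterov and Todd [20] showed that the primal-dual central path is within a factor $\sqrt2$ of a geodesic, which settles the short-step complexity from a centered start. Nesterov and Nemirovski [19] obtained a fourth-root factor for primal paths in bounded domains. For long steps, Todd and Ye [23] proved an $\Omega(r^{1/3})$ bound, and Deza, Nematollahi and Terlaky [7] constructed central paths with $r^{1/2-o(1)}$ sharp turns. Allamigeon, Benchimol, Gaubert and Joswig [1] proved exponential bounds at very high accuracy.

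We ask how many steps a start with prescribed products really needs. Define
$$\nu(t)=\#\{i:\lambda_i<t\},\qquad \mathcal R(\lambda,\mu)=\int_0^\mu\sqrt{\nu(t)}\,\frac{dt}t,\qquad \mathcal C(\lambda,\varepsilon)=\sqrt r\log\frac G\varepsilon+\mathcal R\Big(\lambda,\frac Gr\Big).$$
Equivalently,
$$\mathcal R(\lambda,\mu)=\sum_{i=1}^r\big(\sqrt i-\sqrt{i-1}\big)\max\Big\{0,\log\frac{\mu}{\lambda_{(i)}}\Big\}.\tag{2}$$
For example, if $k\le r/2$ products equal $e^{-T}$ and the others equal $1$, then $\mathcal R(\lambda,G/r)$ is about $\sqrt k\,T$. The additional costs quoted above are $\sqrt r\,T$ and about $kT$.

Our results are as follows.

1. For monotone problems, every symmetric cone, every $\lambda$ and every $\varepsilon\le G/4$, the worst-case short-step complexity lies between $\mathcal C/6$ and $13\,\mathcal C$ (Theorems 5.4 and 6.1). The upper bound extends to Cartesian $P_*(\kappa)$ problems with a factor $1+4\kappa$.
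2. For each $r\ge3$ there is one second-order cone problem on which long steps do not help an order-preserving method. For $\varepsilon\le G/96$, such a method needs $\Omega(\mathcal C-\sqrt2\log(\lambda_{(3)}/\lambda_{(1)}))$ straight steps, even with targets chosen from full knowledge of the problem (Theorem 6.3).
3. For methods confined to a two-sided neighborhood of a fixed weighted path, the factor $\sqrt{r\delta_c}$ is attained (Theorem 6.3). For linear optimization it is attained up to a logarithm, even with polynomial arcs of bounded degree, provided $\log(r\delta_c\log(G/\varepsilon))$ is at most a small multiple of $r$ (Theorem 6.4). Thus the bound in the abstract of [17] cannot hold uniformly in the starting point for these methods.
4. For recentering at a level $\mu$ with $\lambda_{(r)}=O(\mu)$, our algorithm is optimal among short-step methods on each individual problem, up to a factor $O((1+\kappa)\sqrt{\log 2r})$ (Theorem 5.5).

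The search direction is Darvay's, and raising small weights first is a known target-following device [12, 18]. The new contributions are the quantity $\mathcal C$, the matching lower bounds and the instancewise comparison.

The paper is organized as follows. Section 2 fixes notation and the classes of methods. Sections 3 and 4 describe the directions and the algorithm, and Section 5 analyzes them. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N$ carry the trace inner product and its norm. We write $e$ for the identity and $P$ for the quadratic representation; see [8]. Logarithms are natural unless a base is shown. A pair in $\mathcal F\cap(\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K)$ is *strictly feasible*, and $\langle x,s\rangle$ is its *gap*.

**Definition 2.1.** The space $\mathcal F$ has the Cartesian $P_*(\kappa)$ property if every difference $(a,b)$ of two of its points satisfies
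$$\langle a,b\rangle\ge-4\kappa\sum_{j=1}^N\max\{0,\langle a^{(j)},b^{(j)}\rangle\}.$$
It is *monotone* if this holds with $\kappa=0$. We put $\bar\kappa=1+4\kappa$.

Eigenvalues are listed block by block, in increasing order within each block. For $z=(x,s)$ in the interior, $\lambda(z)$ lists the eigenvalues of $P(x^{1/2})s$, and $\sigma(z)=\sqrt{\lambda(z)}$. Thus $\|\sigma(z)\|^2=\langle x,s\rangle$. The starting point is $z^0$, and $\lambda=\lambda(z^0)$.

We use the following standard facts.

**Lemma 2.2.** *Let $x,s,a\in\operatorname{int}\mathcal K$.*

(a) [21] *There is a unique $\bar w\in\operatorname{int}\mathcal K$ with $P(\bar w)s=x$. The element $v=P(\bar w^{1/2})s=P(\bar w^{-1/2})x$ has eigenvalues $\sigma(x,s)$. Moreover, $\sigma(P(a)x,P(a)^{-1}s)=\sigma(x,s)$.*

(b) [10, 11] *In each block, $P(a)$ preserves the number of positive eigenvalues of an element. If $b\preceq b'$, then $b$ has no more positive eigenvalues than $b'$.*

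(c) [8, 16] *The function $d(x,s)=\|\log P(x^{-1/2})s\|$ is a metric on $\operatorname{int}\mathcal K$, invariant under inversion and under multiplication by positive scalars.*

The local norm is $\|a\|_x=\|P(x^{-1/2})a\|$. It is invariant under the scalings in (a) and is at most $\|a\|/\lambda_{\min}(x)$.

**Definition 2.3.** All paths below start at $z^0$ and consist of strictly feasible points. Let $\beta\ge1$.

- A step is *short* if $\|\Delta x\|_x\le\frac12$ and $\|\Delta s\|_s\le\frac12$.
- A path is *$\beta$-order-preserving* if, at each of its points $z$, we have $\lambda_i(z)\le\beta\lambda_j(z)$ whenever $\lambda_i\le\lambda_j$.
- The neighborhood $\mathcal N_\beta$ of the weighted path consists of the points $z$ for which some $\mu>0$ satisfies $\mu\lambda_i/\beta\le\lambda_i(z)\le\beta\mu\lambda_i$ for all $i$.

A short step satisfies
$$d(x,x+\Delta x)\le\log2,\qquad\int_0^1\|\Delta x\|_{x+t\Delta x}\,dt\le\int_0^1\frac{dt}{2-t}=\log 2,\tag{3}$$
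and likewise for $s$.

Any lower bound on the number of steps needs a restriction such as those in Definition 2.3, because a single segment joins $z^0$ to a solution.

## 3. The target space and the search directions

A *target* is a vector $w\in\mathbb R^r_{++}$ that is nondecreasing within each block. The proximity of $z$ to $w$ is
$$\delta(z;w)=\frac{\|w-\sigma(z)\|}{w_{\min}}.$$
Accordingly, we give a piecewise smooth curve in a positive orthant the length
$$\Lambda=\int\frac{\|dw\|}{w_{\min}}.\tag{4}$$
This is the quasihyperbolic length of Gehring and Palka [9]. It does not change when the curve is multiplied by a positive constant.

Given $z$, write $v=\sum_i\sigma_i(z)c_i$ in a Jordan frame and put $\hat w=\sum_iw_ic_i$. The target is thus rebuilt in the current frame at every iteration, and only its eigenvalues are prescribed. We seek a direction $(\Delta x,\Delta s)$ parallel to $\mathcal F$ with
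$$d_x+d_s=2(\hat w-v),\qquad d_x=P(\bar w^{-1/2})\Delta x,\quad d_s=P(\bar w^{1/2})\Delta s.\tag{5}$$

**Lemma 3.1.** *If $\mathcal F$ has the Cartesian $P_*(\kappa)$ property, then (5) has a unique solution. The element $h=(d_x-d_s)/2$ satisfies $\|h\|\le\sqrt{\bar\kappa}\,\|w-\sigma(z)\|$.*

*Proof.* Consider any direction parallel to $\mathcal F$, and let $p=d_x+d_s$. Scaling preserves the inner product in each block, and $\langle d_x^{(j)},d_s^{(j)}\rangle\le\|p^{(j)}\|^2/4$. Hence $\langle d_x,d_s\rangle\ge-\kappa\|p\|^2$, so
$$\|d_x-d_s\|^2=\|p\|^2-4\langle d_x,d_s\rangle\le\bar\kappa\|p\|^2.$$
The map from directions to $p$ is therefore injective. It is bijective by dimension. □

## 4. The algorithm

> **Algorithm 1: Full-step following of a curve of targets**
>
> **Step 0 (Initialize).** Take a strictly feasible $z^0$ and a curve of targets that starts at $\sigma(z^0)$ and has length $\Lambda$. Cut it into $\lceil10\bar\kappa\Lambda\rceil$ pieces of length at most $1/(10\bar\kappa)$. Set $z=z^0$.
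>
> **Step 1 (Test).** If no piece remains, stop.
>
> **Step 2 (Computation).** Let $w$ be the endpoint of the next piece, and solve (5).
>
> **Step 3 (Update).** Replace $z$ by $z+(\Delta x,\Delta s)$ and go to Step 1.

Our main curve depends on a level $\mu>0$ and has three phases.

- **Phase I.** Take $w_i=\max\{\sqrt{\lambda_i},t\}$ and raise $t$ to $\sqrt\mu$.
- **Phase II.** Move along the segment to $\sqrt\mu\,\mathbf 1$.
- **Phase III.** Take $w=t\mathbf 1$ and lower $t$ to $\sqrt{\varepsilon/r}$.

The weighted path corresponds instead to $w=t\sqrt\lambda$, with $t$ decreasing from $1$ to $\sqrt{\varepsilon/G}$.

## 5. Convergence analysis

Throughout this section, $\mathcal F$ has the Cartesian $P_*(\kappa)$ property.

### 5.1. The full step

For matrices, the first assertion of the next lemma is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [4].

**Lemma 5.1.** *Let $m\in\mathcal V$ have eigenvalues $w\in\mathbb R^r_{++}$, and let $\|h\|<w_{\min}$. Then $\sigma=\sigma(m+h,m-h)$ satisfies*
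$$\sigma\le w,\qquad\sum_i(w_i-\sigma_i)\le\frac{\|h\|^2}{w_{\min}}.$$

*Proof.* Both $x=m+h$ and $s=m-h$ lie in $\operatorname{int}\mathcal K$. For $t>0$ we have $t^2x^{-1}\succeq2te-x$, and therefore
$$s-t^2x^{-1}\preceq2(m-te).$$
The operator $P(x^{1/2})$ maps the left side to $P(x^{1/2})s-t^2e$. By Lemma 2.2(b), each block has at most as many $\sigma_i>t$ as it has $w_i>t$. This proves $\sigma\le w$.

Let $\bar w=\sum_iy_ic_i$ be the scaling point of $(x,s)$. Put $m_i=\langle m,c_i\rangle\ge w_{\min}$ and $h_i=\langle h,c_i\rangle$, so that $\sum_i h_i^2\le\|h\|^2$. Since $\mathbf{Tr}(v)=\langle x,\bar w^{-1}\rangle=\langle s,\bar w\rangle$,
$$\sum_i\sigma_i=\frac12\sum_i\Big(\frac{m_i+h_i}{y_i}+(m_i-h_i)y_i\Big)\ge\sum_i\sqrt{m_i^2-h_i^2}\ge\sum_im_i-\frac{\|h\|^2}{w_{\min}}.$$
Finally, $\sum_i m_i=\mathbf{Tr}(m)=\sum_i w_i$. □

**Lemma 5.2.** *Suppose $\delta(z;w)\le1/(5\bar\kappa)$. Then the full step (5) is short, and its endpoint $z^+$ is strictly feasible, with*
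$$\sigma(z^+)\le w,\qquad\delta(z^+;w)\le\bar\kappa\,\delta(z;w)^2.$$
*Every point $z'$ of the step satisfies $\delta(z';w)\le1/5$.*

*Proof.* Write $\delta=\delta(z;w)$. By Lemma 3.1, $\|h\|\le\sqrt{\bar\kappa}\,\delta w_{\min}\le w_{\min}/5$. In scaled variables, $z^+$ is $(\hat w+h,\hat w-h)$. Lemma 5.1 gives strict feasibility and both displayed bounds.

Next, $d_x$ and $d_s$ equal $\hat w-v\pm h$, so their norms are at most $2w_{\min}/5$. Since $\lambda_{\min}(v)\ge4w_{\min}/5$, the step is short.

At step length $t\in[0,1]$, apply Lemma 5.1 to $m=(1-t)v+t\hat w$ and $th$. The eigenvalues of $m$ are at least $4w_{\min}/5$, and their vector is within $(1-t)w_{\min}/5$ of $w$. Hence $\delta(z';w)\le(1-t)/5+t^2/20\le1/5$. □

### 5.2. Updating the target

**Theorem 5.3.** *Algorithm 1 is well defined and takes $\lceil10\bar\kappa\Lambda\rceil$ short steps. After the step with target $w$, we have $\delta(z;w)\le1/(25\bar\kappa)$ and $\langle x,s\rangle\le\|w\|^2$. Throughout that step, $\frac45w\le\sigma\le\frac65w$.*

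*Proof.* Let $w,w'$ be consecutive targets, and put $\theta=1/(10\bar\kappa)$. The function $\log w_{\min}$ is $1$-Lipschitz for the length (4). On the piece from $w$ to $w'$, the smallest coordinate is therefore at most $e^\theta w'_{\min}$. It follows that $\|w-w'\|\le\theta e^\theta w'_{\min}$.

If $\delta(z;w)\le1/(25\bar\kappa)$, as holds initially, then
$$\delta(z;w')\le e^{0.1}\Big(\frac1{25\bar\kappa}+\frac1{10\bar\kappa}\Big)<\frac1{5\bar\kappa}.$$
Lemma 5.2 completes the induction. □

### 5.3. Complexity analysis

In Phase I, $w_{\min}=t$ and $\|dw\|=\sqrt{\nu(t^2)}\,dt$. In Phase II, $w_{\min}\ge\sqrt\mu$. The lengths of the phases therefore satisfy
$$\Lambda_{\rm I}=\tfrac12\mathcal R(\lambda,\mu),\qquad\Lambda_{\rm II}\le\big\|\big(\sqrt{\lambda/\mu}-\mathbf 1\big)_+\big\|,\qquad\Lambda_{\rm III}=\tfrac12\sqrt r\log\frac{r\mu}\varepsilon.\tag{6}$$

**Theorem 5.4.** *Let $0<\varepsilon\le G/4$.*

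(a) *With the three-phase curve and $\mu=G/r$, Algorithm 1 reaches gap at most $\varepsilon$ in at most $13\bar\kappa\,\mathcal C(\lambda,\varepsilon)$ short steps. Its path is $\frac94$-order-preserving.*

(b) *With the weighted path, it does so in $\lceil5\bar\kappa\sqrt{G/\lambda_{(1)}}\log(G/\varepsilon)\rceil$ short steps and remains in $\mathcal N_{3/2}$.*

*Proof.* In (a), $\Lambda_{\rm II}\le\sqrt r$, so $\Lambda\le\mathcal C/2+\sqrt r$. Since $1\le\sqrt r\le\mathcal C/\log4$, we get $\lceil10\bar\kappa\Lambda\rceil\le13\bar\kappa\,\mathcal C$. Every target on the curve has the form $w_i=\phi(\lambda_i)$ with $\phi$ nondecreasing. The last assertion of Theorem 5.3 then gives order preservation.

In (b), the length is $\frac12\sqrt{G/\lambda_{(1)}}\log(G/\varepsilon)$. The same assertion of Theorem 5.3 gives the neighborhood. □

Call $z$ *$\mu$-centered* if $\delta(z;\sqrt\mu\,\mathbf 1)\le1/25$.

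**Theorem 5.5.** *Let $\mu>0$ and $\gamma=\max\{1,\lambda_{(r)}/\mu\}$. Suppose some sequence of $m\ge1$ short steps leads from $z^0$ to a $\mu$-centered point. Then Phases I and II reach a $\mu$-centered point in at most*
$$\Big\lceil8\bar\kappa\big(\sqrt{1+\log r}+\sqrt\gamma\,\big)\,m\Big\rceil$$
*steps.*

*Proof.* Put $\Psi(z)=\|\log(\lambda(z)/\mu)\|=d(x^{-1},s/\mu)$. By Lemma 2.2(c) and (3), a short step changes $\Psi$ by at most $2\log2$. At a $\mu$-centered point, $\Psi\le1/12$. Hence $\Psi(z^0)\le3m/2$.

We have $(\sqrt i-\sqrt{i-1})^2\le1/i$. By (2) and the Cauchy–Schwarz inequality,
$$\mathcal R(\lambda,\mu)\le\sqrt{1+\log r}\;\Psi(z^0).$$
Also $\sqrt a-1\le\frac12\sqrt a\log a$ for $a\ge1$, so $\Lambda_{\rm II}\le\frac12\sqrt\gamma\,\Psi(z^0)$. Now apply (6) and Theorem 5.3. □

## 6. Lower bounds

All problems in this section are primal-dual pairs of conic linear programs. They are therefore monotone.

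### 6.1. Short steps in arbitrary directions

**Theorem 6.1.** *For every symmetric cone of rank $r$ and every $\lambda\in\mathbb R^r_{++}$, there are a monotone problem and a strictly feasible start with products $\lambda$ such that the following holds. For each $\varepsilon\le G/4$, every sequence of short steps that reaches gap at most $\varepsilon$ has at least $\mathcal C(\lambda,\varepsilon)/6$ steps.*

*Proof.* Put $\mu=G/(2r)$. Sort the indices with $\lambda_i<\mu$ by increasing $\lambda_i$, and let $I$ contain the first, third, fifth, and so on. At most $r-1$ indices are sorted, so $|I|\le r/2$. For $t\le\mu$, at least $\nu(t)/2$ members of $I$ have $\lambda_i<t$.

Fix a Jordan frame and define
$$x^0=\sum_i\lambda_ic_i,\qquad s^0=e,\qquad a=\mu\sum_{i\in I}c_i-\sum_{i\notin I}\lambda_ic_i,$$
$$\mathcal F=\{(x^0+ta,s):t\in\mathbb R,\ \langle a,s-e\rangle=0\}.$$
This space is monotone and has dimension $\dim\mathcal V$. We have $x^0+a\in\mathcal K$ and $\langle a,e\rangle\le2\mu|I|-G\le-G/2$. Every strictly feasible pair thus has $t<1$ and gap
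$$\langle x^0+a,s\rangle-(1-t)\langle a,e\rangle\ge(1-t)G/2.$$
A path that reaches gap $\varepsilon$ must therefore cover all $t\in[0,1-2\varepsilon/G]$. This interval contains $[0,\frac12]$.

Along it,
$$\|a\|^2_{x^0+ta}=\sum_{i\in I}\frac{\mu^2}{(\lambda_i+t\mu)^2}+\frac{r-|I|}{(1-t)^2}\ge\frac{\nu(t\mu)}{8t^2}+\frac{r}{2(1-t)^2}.$$
Let $m$ be the number of steps. Using (3) with each of the two terms in turn gives
$$m\log2\ge\frac1{\sqrt8}\,\mathcal R\Big(\lambda,\frac G{4r}\Big),\qquad m\log2\ge\sqrt{\frac r2}\log\frac G{2\varepsilon}\ge\frac{\sqrt r}{\sqrt8}\log\frac G\varepsilon.$$
Hence $\mathcal R(\lambda,G/4r)\le2m$ and $\sqrt r\log(G/\varepsilon)\le2m$. Finally,
$$\mathcal R(\lambda,G/r)\le\mathcal R(\lambda,G/4r)+\sqrt r\log4\le4m,$$
so $\mathcal C\le6m$. □

### 6.2. Straight steps of arbitrary length

We first show that the three-phase curve is shortest in the target space, up to a constant factor.

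**Lemma 6.2.** *Let $\lambda\in\mathbb R^n_{++}$ have sum $G$, and let $\varepsilon\le G/16$. Every curve in $\mathbb R^n_{++}$ from $\sqrt\lambda$ to a point of squared norm at most $\varepsilon$ has length $\Lambda\ge\mathcal C(\lambda,\varepsilon)/8$.*

*Proof.* Since $w_{\min}\le\|w\|/\sqrt n$, we have $\Lambda\ge\frac12\sqrt n\log(G/\varepsilon)$.

Let $\ell(t)$ be the Euclidean length of the part of the curve on which $w_{\min}<t$. Then $\Lambda=\int_0^\infty\ell(t)t^{-2}dt$. Fix $t\le\frac12\sqrt{G/n}$.

- If the curve reaches $w_{\min}\ge t$, then by the first such time every coordinate that began below $t/2$ has increased by at least $t/2$.
- If it does not, then $\ell(t)\ge\sqrt G-\sqrt\varepsilon\ge t\sqrt n$.

In both cases $\ell(t)\ge\frac t2\sqrt{\nu(t^2/4)}$. Integration gives $\Lambda\ge\frac14\mathcal R(\lambda,G/16n)$. Thus
$$\mathcal R(\lambda,G/n)\le4\Lambda+\sqrt n\log16\le6\Lambda,$$
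and $\mathcal C\le8\Lambda$. □

Next we construct a problem whose feasible set reproduces this geometry. Let $r\ge3$ and $n=r-2$. Write the second-order cone of dimension $n+2$ as
$$\mathcal Q=\{(a,b,u)\in\mathbb R\times\mathbb R\times\mathbb R^n:a,b\ge0,\ ab\ge\|u\|^2\}.$$
Its determinant is $ab-\|u\|^2$, and its trace inner product is $aa'+bb'+2u^Tu'$. On $\mathcal K=\mathcal Q\times\mathbb R^n_+$, let $\mathcal F_r$ consist of all pairs
$$x=\big((1,b,u),\,u\big),\qquad s=\big((\alpha,1,-y),\,2y\big).$$
This space has dimension $2n+2$, and its directions satisfy $\langle\Delta x,\Delta s\rangle=0$. It describes the problem of minimizing $b$ subject to $b\ge\|u\|^2$ and $u\ge0$, together with its dual.

The orthant products are $2u_iy_i$, and the total gap is $\Gamma=\alpha+b$. The two products of the block $\mathcal Q$ have sum
$$g=(b-\|u\|^2)+(\alpha-\|y\|^2)+\|u-y\|^2.\tag{7}$$
At a strictly feasible point, all three terms are nonnegative.

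Given $\lambda$, put $\lambda'=(\lambda_{(3)},\dots,\lambda_{(r)})$ and start at
$$u=y=\sqrt{\lambda'/2},\qquad b=\|u\|^2+\lambda_{(1)},\qquad\alpha=\|u\|^2+\lambda_{(2)}.$$
The two block products have sum $\lambda_{(1)}+\lambda_{(2)}$ and product $\lambda_{(1)}\lambda_{(2)}$. So this start has exactly the prescribed products.

**Theorem 6.3.** *Let $r\ge3$, $\lambda\in\mathbb R^r_{++}$ and $\varepsilon\le G/96$. Suppose a polygonal path with $m$ segments leads from this start in $\mathcal F_r$ to gap at most $\varepsilon$.*

(a) *If the path is $\beta$-order-preserving, then*
$$m\ge\frac{\mathcal C(\lambda,\varepsilon)-\sqrt2\log(\lambda_{(3)}/\lambda_{(1)})}{6400\,\beta^2}.$$

(b) *If the path lies in $\mathcal N_\beta$ and $G\ge16\beta^2(\lambda_{(1)}+\lambda_{(2)})$, then*
$$m\ge\frac1{24\beta}\sqrt{\frac G{\lambda_{(1)}+\lambda_{(2)}}}\;\log\frac G\varepsilon.$$

*Proof.* Consider a segment along which $u$ changes by $\Delta$. The function $b-\|u\|^2$ is a concave quadratic on it and is positive at both ends. By (7), at parameter $t\in[0,1]$,
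$$g\ge b-\|u\|^2\ge t(1-t)\|\Delta\|^2.\tag{8}$$
At the end of the path, $\|u\|^2<\Gamma\le\varepsilon$.

(a) Order preservation and (7) give
$$g\le4\beta u_iy_i\le4\beta u_i(u_i+\sqrt g)$$
for every $i$. Hence $\sqrt g\le5\beta u_{\min}$ throughout the path.

Let $\rho$ be the value of $u_{\min}$ at one end of a segment. If $\|\Delta\|\ge2\rho$, use (8) at parameter $t=\rho/\|\Delta\|$, measured from that end. There $u_{\min}\le2\rho$, so
$$\tfrac12\rho\|\Delta\|\le100\beta^2\rho^2.$$
In every case, then, $\|\Delta\|\le200\beta^2\rho$. This holds at both ends, and $u_{\min}$ is concave. Each segment therefore contributes at most $200\beta^2$ to the length (4) of the curve $\sqrt2\,u$.

That curve starts at $\sqrt{\lambda'}$ and ends with squared norm below $2\varepsilon$. The sum $G'$ of $\lambda'$ is at least $G/3$, so $2\varepsilon\le G'/16$. Lemma 6.2 gives
$$m\ge\frac{\mathcal C(\lambda',2\varepsilon)}{1600\beta^2}.$$

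It remains to compare the two values of $\mathcal C$. We have $r\le3n$, $G/r\le G'/n$ and $\log(G/\varepsilon)\le2\log(G'/2\varepsilon)$. Above $\lambda_{(3)}$, the counting function of $\lambda$ is at most three times that of $\lambda'$. Up to $\lambda_{(3)}$ it is at most $2$, and up to $\lambda_{(1)}$ it vanishes. Consequently,
$$\mathcal C(\lambda,\varepsilon)\le4\,\mathcal C(\lambda',2\varepsilon)+\sqrt2\log(\lambda_{(3)}/\lambda_{(1)}).$$

(b) In $\mathcal N_\beta$ we have $g\le\eta\Gamma$, where $\eta=\beta^2(\lambda_{(1)}+\lambda_{(2)})/G\le1/16$. By (7),
$$\Gamma=g+2u^Ty\le g+3\|u\|^2+\|u-y\|^2\le2g+3\|u\|^2.$$
Hence $\Gamma\le4\|u\|^2$ and $g\le4\eta\|u\|^2$.

At the midpoint of a segment, (8) now gives $\|\Delta\|/2\le2\sqrt\eta\,\|u\|$. Between the two ends, $\log\|u\|$ therefore changes by at most
$$\log\frac{1+2\sqrt\eta}{1-2\sqrt\eta}\le6\sqrt\eta.$$
Its total decrease is at least $\frac12\log(G/4\varepsilon)\ge\frac14\log(G/\varepsilon)$, which proves the bound. □

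Take $\lambda=(1,1,\delta_c,\dots,\delta_c)$ with $r\delta_c$ large. For fixed $\beta$, part (b) gives $\Omega(\sqrt{r\delta_c}\log(G/\varepsilon))$ segments. This matches Theorem 5.4(b) for monotone problems.

### 6.3. Linear optimization and curved steps

The last construction replaces the paraboloid by a polygon with a small extended formulation. It adapts the folding idea of Ben-Tal and Nemirovski [3]; see also [13]. It uses repeated constraints as in [7], and it counts pieces of a trajectory as in [1, 2].

An *arc of degree $k\ge1$* is a curve whose coordinates are polynomials of degree at most $k$, divided by a common positive polynomial of degree at most $k$. Segments and higher-order Taylor predictors are examples.

**Theorem 6.4.** *Let $\beta,\delta_c\ge1$ and $H\ge\log4096$. Put $D=\lceil\log_2(r\delta_cH^2)\rceil$, and suppose $r\ge512\beta^2D$. There are a linear program with $r$ inequalities and a strictly feasible primal-dual start with weight ratio $\delta_c$ such that the following holds. Every path in $\mathcal N_\beta$ that consists of arcs of degree $k$ and reduces the gap by a factor $e^H$ has at least*
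$$\frac{H}{64\,k\beta}\sqrt{\frac{r\delta_c}{D}}$$
*arcs.*

*Proof.* Let the first $D$ entries of $\lambda$ be equal and the others be $\delta_c$ times as large, with $G=1$. Put
$$\varepsilon=e^{-H},\qquad\eta=\frac{2\beta^2D}{r\delta_c}\le\frac1{256},\qquad\theta=3\sqrt\eta,\qquad p=\Big\lceil\log_2\frac H\theta\Big\rceil.$$
Then $2p+1\le\log_2(H^2/\eta)\le D$. In $\mathcal N_\beta$, the sum $g$ of the first $2p+1$ products satisfies $g\le\eta\Gamma$, where $\Gamma$ is the gap.

*The linear program.* The variables are $u,b,c_1,\dots,c_p$. Put $\theta_j=2^{p-j}\theta$ and $(a_0,b_0)=(1,b)$. Define the affine functions
$$c_j'=a_{j-1}+b_{j-1}-c_j,\qquad a_j=e^{\theta_j}c_j,\qquad b_j=e^{-\theta_j}c_j'.$$
Minimize $b$ subject to the $2p+1$ inequalities
$$c_j\le a_{j-1},\quad c_j\le b_{j-1}\quad(1\le j\le p),\qquad2u\le a_p+b_p,\tag{9}$$
and $r-2p-1$ copies of $u\ge0$. Let $x$ be the slack vector, with the slacks of (9) first.

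Let $\Phi_j=\{\pm\theta_{j+1}\pm\dots\pm\theta_p\}$, with $\Phi_p=\{0\}$, and put
$$F_j(a,b)=\min_{\phi\in\Phi_j}\big(e^\phi a+e^{-\phi}b\big).$$
Each $F_j$ is concave and symmetric. The set $\theta_j+\Phi_j$ is the positive half of $\Phi_{j-1}$. Under (9) we have $c_j\le c_j'$, so the minimum defining $F_{j-1}(c_j,c_j')$ is attained on that half. Also, $(a_{j-1},b_{j-1})$ lies between $(c_j,c_j')$ and $(c_j',c_j)$. Hence
$$F_j(a_j,b_j)=F_{j-1}(c_j,c_j')\le F_{j-1}(a_{j-1},b_{j-1}),\tag{10}$$
with equality when $c_j=\min\{a_{j-1},b_{j-1}\}$.

The projection of (9) onto $(u,b)$ is therefore $\{2u\le F_0(1,b)\}$. Equivalently, it is $\{b\ge f(u)\}$, where
$$f(u)=\max_{\phi\in\Phi_0}\big(2e^\phi u-e^{2\phi}\big)=u^2-\min_{\phi\in\Phi_0}(u-e^\phi)^2.$$
The function $f$ is increasing. The set $\Phi_0$ consists of the odd multiples of $\theta$ in $(-2^p\theta,2^p\theta)$, and $\theta\le3/16$. For $e^{-H}\le u\le1$, it follows that
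$$u^2-f(u)\le\frac{u^2}{20},\qquad u^2-f(u)\ \begin{cases}=0&\text{if }\log u\text{ is an odd multiple of }\theta,\\ \ge7\eta u^2&\text{if }\log u\text{ is an even multiple of }\theta.\end{cases}\tag{11}$$
Here we used $(e^\theta-1)^2\le1/20$ and $(1-e^{-\theta})^2\ge7\eta$.

The program is strictly feasible: take $b=1$, $u=\frac12$, and each $c_j$ slightly below its largest allowed value. Its objective sublevel sets are bounded. Indeed, $u\ge0$ and $b\ge f(u)$ bound $u$ and $b$. Inductively, (9) bounds $c_j$ above, and $F_{j-1}(c_j,c_j')\ge2u\ge0$ bounds it below.

Consequently $u$ and $b$ are affine functions of $x$, and $b-\sum_i\lambda_i\log x_i$ has a minimizer. That minimizer gives a strictly feasible primal-dual start with products $\lambda$.

*Consequences of duality.* Fix a strictly feasible pair, and let $2y$ be the sum of the multipliers of the copies of $u\ge0$. Then $\Gamma=g+2uy$. With $s$ fixed, dual feasibility says that
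$$b-2yu-\sum_{i\le2p+1}s_ix_i$$
is constant as a function of the primal variables. Compare its value at our point with its value at a solution of (9) above $(u',f(u'))$. This gives
$$b-2yu-g\le f(u')-2yu'\qquad\text{for all }u'\in\mathbb R.$$
Taking $u'=u$, $u'=y$ and $u'=0$ yields
$$b\le f(u)+g,\qquad(u-y)^2\le g+u^2-f(u),\qquad b\le\Gamma.\tag{12}$$

At the start, $u>1/4$. Otherwise $u^2-f(u)\le1/320$, by (11) when $u\ge e^{-H}$ and because some $e^\phi$ is at most $e^{\theta-H}$ when $u<e^{-H}$. Then (12) gives $y<1/2$, and so $\Gamma<\eta+1/4<1$, a contradiction.

At the end, $f(u)\le b\le\varepsilon<f(2\sqrt\varepsilon)$. Hence $u<2\sqrt\varepsilon$.

*Counting sign changes.* At any point of the path with $u\in[2\sqrt\varepsilon,1/4]$, (11) and (12) give
$$\Gamma\le g+3u^2+(u-y)^2\le2g+3.05\,u^2.$$
Thus $g\le4\eta u^2$. Since $f(u)\le b\le f(u)+g$, the quantity $b-(1-\eta)u^2$ is positive when $\log u$ is an odd multiple of $\theta$. It is negative when $\log u$ is an even multiple.

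The interval $[\log(2\sqrt\varepsilon),\log(1/4)]$ has length at least $H/4$. It contains at least $H/(4\theta)-1\ge H/(5\theta)$ multiples of $\theta$. The path first meets these values in decreasing order, and the signs at these meetings alternate.

On one arc, $b-(1-\eta)u^2$ has the sign of a polynomial of degree at most $2k$. So one arc contains at most $2k+1\le3k$ of the meetings. The number of arcs is therefore at least
$$\frac{H}{45k\sqrt\eta}\ge\frac H{64k\beta}\sqrt{\frac{r\delta_c}{D}}.\qquad\square$$

Exchanging $x_i$ and $s_i$ on the indices of a basis turns this primal-dual pair into a monotone problem of the standard form $s=\mathcal Ax+q$, without changing any product. The theorem therefore applies to the problem class of [17].

Two cases are worth stating.

- Fix $\beta$, $k$ and $H$, and take $\delta_c=2^{cr}$ for a small constant $c>0$. Following the weighted path then takes exponentially many arcs to reduce the gap by a constant factor. Theorem 5.4(a) needs only $O(r^{3/2})$ steps from the same start.
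- For $\delta_c=1$, the theorem gives $\Omega(H\sqrt{r/\log(rH)})$ arcs in a two-sided neighborhood of the central path, in the stated range of $H$.

## 7. Concluding remarks

For monotone problems, the worst-case number of short steps from a start with products $\lambda$ has the exact order $\mathcal C(\lambda,\varepsilon)$. The same order holds for order-preserving polygonal methods when the three smallest products are comparable and second-order cones are allowed. In these classes, centering first by raising the smallest products is optimal up to a constant factor. Keeping the initial weights can be exponentially slower.

These statements have limits.

- The lower bounds use $\kappa=0$ and do not show that the factor $1+4\kappa$ is necessary. Ma, Végh and Vladu [24] improve that factor in part of its range for the orthant.
- The long-step bounds do not cover one-sided wide neighborhoods, or methods that reorder the weights, as those of Lee and Sidford [15] may.
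- Theorem 5.5 concerns recentering only, and it weakens when some products greatly exceed the target level.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, Proc. 54th ACM STOC, 2022.

[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res. **26** (2001), 193–205.

[4] R. Bhatia and F. Kittaneh, *On the singular values of a product of operators*, SIAM J. Matrix Anal. Appl. **11** (1990), 272–277.

[5] C. B. Chua, *Target-following framework for symmetric cone programming*, preprint, 2011.

[6] Z. Darvay, *A weighted-path-following method for linear optimization*, Stud. Univ. Babeş-Bolyai Inform. **47** (2002), 3–12.

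[7] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. **113** (2008), 1–14.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[9] F. W. Gehring and B. P. Palka, *Quasiconformally homogeneous domains*, J. Analyse Math. **30** (1976), 172–199.

[10] M. S. Gowda and J. Tao, *The Cauchy interlacing theorem in simple Euclidean Jordan algebras and some consequences*, Linear Multilinear Algebra **59** (2011), 65–86.

[11] M. S. Gowda, J. Tao, and M. Moldovan, *Some inertia theorems in Euclidean Jordan algebras*, Linear Algebra Appl. **430** (2009), 1992–2011.

[12] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Primal-dual target-following algorithms for linear programming*, Ann. Oper. Res. **62** (1996), 197–231.

[13] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, Proc. IPCO, 2011.

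[14] M. Kojima, S. Mizuno, and A. Yoshise, *An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems*, Math. Program. **50** (1991), 331–342.

[15] Y. T. Lee and A. Sidford, *Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves*, arXiv:1910.08033.

[16] Y. Lim, *Geometric means on symmetric cones*, Arch. Math. **75** (2000), 39–45.

[17] H. Mansouri, M. Pirhaji, and M. Zangiabadi, *A weighted-path following interior-point algorithm for Cartesian $P_*(\kappa)$-LCP over symmetric cones*, Commun. Korean Math. Soc. **32** (2017), 765–778.

[18] S. Mizuno, *A new polynomial time method for a linear complementarity problem*, Math. Program. **56** (1992), 31–43.

[19] Yu. Nesterov and A. Nemirovski, *Primal central paths and Riemannian distances for convex sets*, Found. Comput. Math. **8** (2008), 533–560.

[20] Yu. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Found. Comput. Math. **2** (2002), 333–361.

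[21] S. H. Schmieta and F. Alizadeh, *Extension of primal-dual interior point algorithms to symmetric cones*, Math. Program. **96** (2003), 409–438.

[22] J. F. Sturm and S. Zhang, *On weighted centers for semidefinite programming*, European J. Oper. Res. **126** (2000), 391–407.

[23] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. **62** (1996), 233–252.

[24] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815.
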